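# A SHORT PROOF OF ROBINSON'S IMPLICIT-FUNCTION THEOREM FOR GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson's 1976 theorem concerns inclusions $0\in f(p,x)+T(x)$ in $\mathbb R^n$, with $f$ continuously differentiable in $x$ and $T$ maximal monotone. Suppose that the linearizations at the points of a nonempty bounded set have positive semidefinite matrices, have exactly that set as their solutions, and have uniformly upper Lipschitzian inverses at the origin. Then solutions persist near the set under small perturbations and obey a corresponding distance estimate. We prove this from Brouwer's fixed-point theorem and Minty's theorem on the resolvent of $T$, without solving any linearized inclusion.

## 1. Introduction

The subject of this note is the parametric inclusion

$$0\in f(p,x)+T(x). \tag{1.1}$$

Here $p$ ranges over a topological space, $x$ ranges over an open subset of $\mathbb R^n$, and $f$ is continuously differentiable in $x$. The operator $T$ is maximal monotone, which amounts to saying that

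$$v\in T(x)\iff \langle w-v,\,y-x\rangle\ge 0\ \text{ for all }(y,w)\in\operatorname{graph}T. \tag{1.2}$$

When $T$ is the normal-cone operator of a closed convex set, (1.1) is a variational inequality. Complementarity problems and Kuhn–Tucker systems are of this kind, and their solutions need not be isolated.

Robinson [7, Theorem 1] gave conditions on the linearizations of (1.1) under which a bounded set $X_0$ of solutions survives small changes in $p$. His proof linearizes $f$ at the point of $X_0$ nearest to $x$, assigns to $x$ the solution set of an affine inclusion, and applies Kakutani's theorem to the resulting multifunction. To show that this multifunction has nonempty convex values he uses two theorems of Rockafellar, on the maximality of sums [10] and on local boundedness [9]. A later version [8] allows any closed $T$ and makes nonemptiness and convexity of the localized values a hypothesis. The recent Hölder extension of Wang and Hu [12] retains that hypothesis. Those two variants are not treated here. For variational inequalities there are also related stability results based on degree theory [3], [2, Chapter 5].

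We shall prove the theorem of [7], with its hypotheses and conclusions unchanged, by working with a single-valued map. The solutions of (1.1) are the fixed points of the forward–backward map $x\mapsto (I+T)^{-1}(x-f(p,x))$. We follow this map by a retraction onto a neighborhood of $X_0$ and take a Brouwer fixed point. One use of monotonicity shows that the retraction moves the point by no more than the linearization error, and the upper Lipschitz hypothesis then shows that it does not move the point at all. The sum theorem, the local boundedness theorem, Kakutani's theorem and the closed-graph verifications all drop out.

Several ingredients are borrowed. Linearizing at the nearest point of $X_0$, and absorbing the remainder in the distance estimate, are Robinson's ideas. The forward–backward map is familiar from splitting methods [5]. Truncating a problem and then showing the truncation to be inactive is a classical device; see Schaefer [11] and Hartman and Stampacchia [4]. Our contribution is the estimate (2.7)–(2.8), which makes that device work under Robinson's hypotheses.

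Section 2 contains the theorem and its complete proof. In Section 3 we show that the theorems of Brouwer and Minty can be recovered from it, and that its constant is sharp.

## 2. The main result

We use the Euclidean norm and the associated operator norm, and write $B$ for the closed unit ball. A matrix $A$, not necessarily symmetric, is positive semidefinite if $\langle Au,u\rangle\ge0$ for all $u$. The derivative of $f$ in its second argument is written $f_2$.

**DEFINITION:** Let $\lambda\ge0$ and $\eta>0$. A multifunction $F$ from $\mathbb R^n$ to $\mathbb R^n$ is *U.L.$(\lambda)$ at $0$ with respect to $\eta B$* if $F(w)\subset F(0)+\lambda\|w\|B$ whenever $\|w\|\le\eta$. A multifunction $\Sigma$ is *upper semicontinuous* on $U$ if $\{p\in U\mid\Sigma(p)\subset V\}$ is open in $U$ for every open set $V$.

**THEOREM 1** (Robinson [7]): *Let $P$ be a topological space, $p_0\in P$, $N\subset\mathbb R^n$ open, and $T$ maximal monotone on $\mathbb R^n$. Let $f:P\times N\to\mathbb R^n$ and $f_2$ be continuous. For $a\in N$ put*

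$$A_a:=f_2(p_0,a),\qquad L_a(x):=f(p_0,a)+A_a(x-a).$$

*Assume that a nonempty bounded set $X_0\subset N$ and constants $\lambda\ge0$, $\eta>0$ satisfy, for every $a\in X_0$:*

*i) $(L_a+T)^{-1}$ is U.L.$(\lambda)$ at $0$ with respect to $\eta B$;*

*ii) $(L_a+T)^{-1}(0)=X_0$;*

*iii) $A_a$ is positive semidefinite.*

*Then one can choose $\delta>0$, with $X_0+\delta B\subset N$, and a neighborhood $U$ of $p_0$ so that the multifunction*

$$\Sigma(p):=\{x\in X_0+\delta B\mid 0\in f(p,x)+T(x)\}\qquad(p\in U)$$

*has the following properties:*

*1) $\Sigma$ is upper semicontinuous on $U$;*

*2) $\Sigma(p_0)=X_0$;*

*3) for every $\varepsilon>0$ there is a neighborhood $U_\varepsilon\subset U$ of $p_0$ on which*

$$\emptyset\ne\Sigma(p)\subset\Sigma(p_0)+(\lambda+\varepsilon)\,\alpha_0(p)B,$$

*where $\alpha_0(p):=\max_{a\in X_0}\|f(p,a)-f(p_0,a)\|$.*

The proof uses two classical theorems.

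* **Brouwer [1].** A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.
* **Minty [6].** If $T$ is maximal monotone on $\mathbb R^n$, then $J:=(I+T)^{-1}$ is single-valued, everywhere defined and nonexpansive.

We also use the continuity of the projection onto a closed convex set, and the following elementary fact.

**(C)** If $Z$ is a topological space, $C$ is nonempty and compact, and $\varphi:Z\times C\to\mathbb R$ is continuous, then $\max_C\varphi(z,\cdot)$ and $\min_C\varphi(z,\cdot)$ are continuous in $z$.

**PROOF OF THEOREM 1:** Write $d(x)$ for the distance from $x$ to $X_0$. By (i) and (ii), every $a\in X_0$ satisfies $-f(p_0,a)\in T(a)$ and

$$w\in L_a(y)+T(y),\ \ \|w\|\le\eta\quad\Longrightarrow\quad d(y)\le\lambda\|w\|. \tag{2.1}$$

Fix any $a\in X_0$. By (ii) and (1.2), $X_0$ is the set of $x$ such that $\langle w+L_a(x),y-x\rangle\ge0$ for all $(y,w)\in\operatorname{graph}T$. By (iii), each of these expressions is a concave quadratic in $x$. Hence the bounded set $X_0$ is convex and compact. Let $\pi$ be the projection onto it.

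*Choice of $\delta$ and $U$.* Take $\rho\in(0,\eta]$ with $X_0+\rho B\subset N$, and for $0\le r\le\rho$ set

$$\omega(p,r):=\max\{\|f_2(p,a+ru)-A_a\|\mid a\in X_0,\ u\in B\}.$$

By (C), $\omega$ and $\alpha_0$ are continuous. Also $\omega(p_0,0)=\alpha_0(p_0)=0$, and $\omega$ is nondecreasing in $r$. The mean-value inequality for $f(p,\cdot)-L_a$ on the segment $[a,x]$ gives

$$\|f(p,x)-L_a(x)\|\le\alpha_0(p)+\omega(p,r)\,r\qquad(a\in X_0,\ \|x-a\|\le r\le\rho). \tag{2.2}$$

Put $c:=2+\max_{a\in X_0}\|A_a\|$ and $\theta:=1/(2c(\lambda+1))$. Choose $\delta\in(0,\rho]$ with $\omega(p_0,\delta)<\theta$, and let

$$K:=X_0+\delta B,\qquad U:=\{p\mid \omega(p,\delta)<\theta,\ \ \alpha_0(p)<\theta\delta\}.$$

Then $K$ is compact and convex, $U$ is an open neighborhood of $p_0$, and (2.2) yields

$$c\,\|f(p,x)-L_a(x)\|\le\frac{\delta}{\lambda+1}\le\eta\qquad(p\in U,\ a\in X_0,\ \|x-a\|\le\delta). \tag{2.3}$$

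*The distance estimate.* Let $p\in U$ and $x\in\Sigma(p)$, and put $a:=\pi(x)$ and $r:=d(x)\le\delta$. The vector $L_a(x)-f(p,x)$ lies in $L_a(x)+T(x)$, and by (2.3) its norm is at most $\eta$. So (2.1) and (2.2) give

$$r\le\lambda\alpha_0(p)+\lambda\,\omega(p,r)\,r. \tag{2.4}$$

Since $\lambda\omega(p,r)\le\lambda\theta\le\frac12$, it follows that $r\le2\lambda\alpha_0(p)\le\delta$. Substituting this in the right side of (2.4), we get

$$d(x)\le\bigl[\lambda+2\lambda^2\,\omega\bigl(p,2\lambda\alpha_0(p)\bigr)\bigr]\,\alpha_0(p). \tag{2.5}$$

For $p=p_0$ this says that $\Sigma(p_0)\subset X_0$. The reverse inclusion holds because $-f(p_0,a)\in T(a)$ for $a\in X_0$, and so (2) is proved. The bracket in (2.5) tends to $\lambda$ as $p\to p_0$, which proves (3) apart from nonemptiness.

*Upper semicontinuity.* The map $\Phi_p(x):=J(x-f(p,x))$ is continuous on $P\times K$, and for $p\in U$ its fixed points in $K$ form the set $\Sigma(p)$. Let $V$ be open; we may suppose that $K\setminus V\neq\emptyset$. Then $\Sigma(p)\subset V$ exactly when $\min_{x\in K\setminus V}\|x-\Phi_p(x)\|>0$. By (C) this is an open condition on $p$, which proves (1).

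*Existence.* Fix $p\in U$. The formula

$$R(y):=\pi(y)+\frac{\delta}{\max\{\delta,d(y)\}}\,\bigl(y-\pi(y)\bigr)$$

defines a continuous map of $\mathbb R^n$ into $K$ that is the identity on $K$. By Brouwer's theorem, $R\circ\Phi_p$ has a fixed point $x\in K$. Put $y:=\Phi_p(x)$, so that

$$x=R(y),\qquad x-y-f(p,x)\in T(y). \tag{2.6}$$

If $y\in K$, then $x=y$, and hence $x\in\Sigma(p)$.

Suppose instead that $d(y)>\delta$. With $a:=\pi(y)$, there are a unit vector $u$ and a number $t>0$ such that

$$x=a+\delta u,\qquad y=x+tu.$$

Put $e:=f(p,x)-L_a(x)$. Apply the monotonicity of $T$ to the inclusion in (2.6) and to $-f(p_0,a)\in T(a)$. Since $y-a$ is a positive multiple of $u$, we obtain, using (iii),

$$0\le\langle -tu-f(p,x)+f(p_0,a),\,u\rangle=-t-\delta\langle A_au,u\rangle-\langle e,u\rangle\le\|e\|-t. \tag{2.7}$$

Thus $t\le\|e\|$. Now add $L_a(y)=L_a(x)+tA_au$ to the inclusion in (2.6). This gives

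$$w:=tA_au-tu-e\in L_a(y)+T(y),\qquad \|w\|\le c\|e\|. \tag{2.8}$$

By (2.3), $\|w\|\le\delta/(\lambda+1)\le\eta$. Therefore (2.1) gives $d(y)\le\lambda\delta/(\lambda+1)<\delta$, a contradiction. Hence $\Sigma(p)\ne\emptyset$ for every $p\in U$, and the theorem is proved. ∎

## 3. Remarks on the tools and the constant

Nothing in this section is needed for the proof. We first note that each of the two quoted theorems follows quickly from a special case of Theorem 1, so the proof assumes no more than the theorem itself contains.

*Brouwer's theorem.* It suffices to treat a continuous map $g:B\to B$. Given $\sigma>0$, choose a polynomial map $q$ with $\|q-g\|\le\sigma$ on $B$. Let $T$ be the normal-cone operator of $B$, and take $P=\mathbb R$, $p_0=0$ and $f(p,x)=p\,(x-q(x))$. The hypotheses of Theorem 1 hold with $X_0=B$ and $\lambda=0$. For small $p>0$ we therefore obtain $x\in B$ with $q(x)-x\in T(x)$, which means that $x$ is the projection of $q(x)$ onto $B$. Since this projection is nonexpansive and fixes $g(x)$, we have $\|x-g(x)\|\le\sigma$. As $\sigma$ is arbitrary and $B$ is compact, $g$ has a fixed point.

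*Minty's theorem.* Let $D$ be the range of $I+T$, which is nonempty. By monotonicity, $(I+T)^{-1}$ is single-valued and nonexpansive on $D$. The graph of $T$ is closed by (1.2), so $D$ is closed. For $p_0\in D$, Theorem 1 applies with $f(p,x)=x-p$, $X_0=(I+T)^{-1}(p_0)$ and $\lambda=1$, and shows that $D$ contains a neighborhood of $p_0$. Hence $D=\mathbb R^n$.

Finally, one cannot take $\varepsilon=0$ in conclusion (3). Let $n=1$, $T(x)\equiv\{0\}$, $p_0=0$ and $f(p,x)=(1-p)x-p$. Then $X_0=\{0\}$, $\lambda=1$ and $\alpha_0(p)=|p|$, whereas for $0<p<1$ the only solution is $p/(1-p)>p$. In this example (2.5) reads $d(x)\le(1+2|p|)\,|p|$, so its correction term has the right order.
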